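\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{An Elementary Proof of the Constant Mark-Up Guarantee for Iso-Elastic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller with cost $q^{\eta}/\eta$, $\eta>1$, screens a buyer whose utility is linear in quality and money. Bergemann, Heumann, and Morris (2023) showed that a constant mark-up earns the share $\eta^{-\eta/(\eta-1)}$ of the efficient surplus under every value distribution with positive and finite expected surplus, and that no mechanism guarantees more. We give an elementary proof. The upper bound uses $n$ equally likely values with efficient surpluses proportional to $1,1/2,\dots,1/n$, one telescoping sum, and the divergence of the harmonic series. It needs no envelope theorem, no integral, and no solution of a Bayesian screening problem. Passing to Riemann sums recovers their result that a Pareto distribution, understood as a limit of truncations, is the worst case.

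\medskip

\noindent\textsc{JEL Classification:} D42, D82.

\noindent\textsc{Keywords:} Nonlinear Pricing, Profit Guarantees, Competitive Ratio.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A firm that sells several qualities of a product often knows its costs much better than its demand. It may then simply charge a fixed multiple of cost. Bergemann, Heumann, and Morris (2023) give this practice an exact justification in the model of Mussa and Rosen (1978). If cost has constant elasticity $\eta>1$, charging $\eta$ times cost earns the share
\begin{equation*}
\rho\triangleq\eta^{-\frac{\eta}{\eta-1}}
\end{equation*}
of the efficient surplus, under any distribution of values for which that surplus is positive and finite. No other menu guarantees a larger share.

The substance of the theorem is the second claim, which concerns all menus. The shortest proof known to us goes through Bayesian screening with a continuum of types. One eliminates transfers with the envelope theorem, integrates by parts to obtain virtual values, and solves for the optimal mechanism under a family of Pareto distributions. One then evaluates profit and surplus, and moves the shape parameter to the point where both become infinite.

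We replace these steps by one inequality between two values (Lemma~\ref{lem}). We apply it to $n$ equally likely values, the $i$th of which has efficient surplus proportional to $1/i$. Apart from information rents, which cancel in the sum, each value yields at most $\rho$ times the efficient surplus of the value just above it. Only the highest value escapes this bound, and its share of total surplus vanishes because the harmonic series diverges. This proves that the constant mark-up is optimal and that the maxmin and minmax shares are equal (Theorem~\ref{th:1}).

The same inequality, summed over a fine partition, gives the exact optimal profit under the truncated Pareto distributions with shape $\eta/(\eta-1)$, and hence their worst-case property in the limit (Theorem~\ref{th:2}). These two results contain Theorems 1 and 2 of Bergemann, Heumann, and Morris (2023). We use no result from mechanism design.

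\subsection{Related Literature}

The mechanism, the constant $\rho$, and the role of the Pareto distribution are due to Bergemann, Heumann, and Morris (2023). The closest later work is Bergemann, Heumann, and Morris (2025), who study procurement and return to nonlinear pricing in their Proposition 4. They evaluate the proportional rule type by type, and the first paragraph of our proof of Theorem~\ref{th:1} is that calculation. For the upper bound they offer two arguments. The direct one compares an arbitrary tariff with a proportional tariff, and requires separate treatment of limiting cases and a concavification. The other, which they describe as shorter, is the Bayesian argument above (their Proposition 3). Our contribution is a proof of the upper bound that needs neither.

Huang and Kim (2015, Theorem 9) had earlier found the same constant and pricing rule for online welfare maximization with power costs of exponent at least two. Their impossibility proof uses a continuum of arrival stages and a differential equation.

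The ingredients of our argument are classical. Adding up adjacent downward incentive constraints is the usual treatment of finitely many types, as in Maskin and Riley (1984). The difference $yw-xv$ in Lemma~\ref{lem} is a marginal revenue in the sense of Bulow and Roberts (1989), the discrete counterpart of the virtual value of Myerson (1981). Our values $i^{-1/\alpha}$, with $\alpha=\eta/(\eta-1)$, form the standard test sequence for the sharpness of Hardy's inequality, whose constant for the exponent $\alpha$ is $1/\rho$ (Hardy, Littlewood, and P\'olya (1952), Chapter IX). We borrow the sequence but do not use the inequality. As $\eta\to\infty$ the values become $1/i$, a discrete form of the equal-revenue distribution familiar from single-unit pricing; see Neeman (2003) and Hartline and Roughgarden (2014).

\section{Model}

A buyer with private value $v\geq0$ obtains utility $vq-t$ from quality $q\geq0$ at price $t$. Quality costs the seller $c(q)=q^{\eta}/\eta$, with $\eta\in(1,\infty)$. We write
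\begin{equation*}
\alpha\triangleq\frac{\eta}{\eta-1},\qquad\text{so that}\qquad\frac1\alpha+\frac1\eta=1\quad\text{and}\quad\rho=\eta^{-\alpha}.
\end{equation*}
The efficient quality for value $v$ is $v^{\alpha-1}$, and the efficient surplus satisfies:
\begin{equation}
s(v)\triangleq\max_{q\geq0}\{vq-c(q)\}=\frac{v^{\alpha}}{\alpha},\qquad s(v/\eta)=\rho\,s(v).\label{s}
\end{equation}

A mechanism $M$ assigns to each $v\geq0$ a quality $Q(v)$ and a price $T(v)$. The buyer's rent and the seller's profit at $v$ are:
\begin{equation*}
u(v)\triangleq vQ(v)-T(v),\qquad\pi(v)\triangleq T(v)-c(Q(v)).
\end{equation*}
Incentive compatibility and participation require that, for all $v,w\geq0$:
\begin{equation}
u(v)\geq vQ(w)-T(w),\qquad u(v)\geq0.\label{ic}
\end{equation}
By the definition of $s$, every mechanism satisfies:
\begin{equation}
\pi(v)+u(v)\leq s(v).\label{feas}
\end{equation}

For a distribution $F$ of values, let $S_F\triangleq\mathbb{E}[s(v)]$ and $\Pi_{F,M}\triangleq\mathbb{E}[\pi(v)]$. We admit every $F$ on $\mathbb{R}_+$ with $0<S_F<\infty$, with or without a density.\footnote{Bergemann, Heumann, and Morris (2023) state a tail condition whose purpose is to make $S_F$ finite. We assume finiteness directly. Expected profit is then well defined in $[-\infty,\infty)$. Indeed $\pi\leq s$, and for $w<v$ the constraints (\ref{ic}) give $w(Q(v)-Q(w))\leq T(v)-T(w)\leq v(Q(v)-Q(w))$, so $Q$ and $T$ are non-decreasing and hence measurable.\label{fn}} The optimal profit under $F$ is $\Pi_F\triangleq\sup_M\Pi_{F,M}$.

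\section{The Optimal Profit Guarantee}

\subsection{The Maxmin and Minmax Problems}

If the seller must choose a mechanism before the distribution is known, her best guarantee is:
\begin{equation}
\sup_M\inf_F\frac{\Pi_{F,M}}{S_F}.\tag{A}\label{A}
\end{equation}
If she can tailor the mechanism to the distribution, it is:
\begin{equation}
\inf_F\sup_M\frac{\Pi_{F,M}}{S_F}.\tag{B}\label{B}
\end{equation}
Clearly (\ref{A}) is at most (\ref{B}). We bound (\ref{B}) with the following inequality, in which $x$ and $y$ can be read as the masses of buyers with values at least $v$ and at least $w$.

\begin{lemma}[Two Values]
\label{lem}\quad\newline
Let $0<x<y$, $v=x^{-1/\alpha}$ and $w=y^{-1/\alpha}$. Every mechanism satisfies:
\begin{equation}
(y-x)\,\pi(w)+y\,u(w)-x\,u(v)\leq(y-x)\,\rho\,s(v).\label{key}
\end{equation}
\end{lemma}

\begin{proof}
Let $(q,t)$ be the item assigned to $w$. Then $u(w)=wq-t$ and $u(v)\geq vq-t$, so the left side of (\ref{key}) is at most
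\begin{equation*}
(yw-xv)\,q-(y-x)\,c(q).
\end{equation*}
The concave function $x^{1/\eta}$ has slope $v/\eta$ at $x$, so
\begin{equation*}
yw-xv=y^{1/\eta}-x^{1/\eta}\leq(y-x)\,v/\eta.
\end{equation*}
Finally, $(v/\eta)q-c(q)\leq s(v/\eta)=\rho\,s(v)$ by (\ref{s}).
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Optimality of the Constant Mark-Up]
\label{th:1}\quad\newline
Let $c(q)=q^\eta/\eta$ with $\eta>1$. The mechanism $M^*$ given by
\begin{equation*}
Q^*(v)=(v/\eta)^{\frac{1}{\eta-1}},\qquad T^*(v)=\eta\,c(Q^*(v)),
\end{equation*}
earns $\Pi_{F,M^*}=\rho\,S_F$ for every $F$ with $0<S_F<\infty$. It solves (\ref{A}), and both (\ref{A}) and (\ref{B}) equal $\rho=\eta^{-\eta/(\eta-1)}$.
\end{theorem}

\begin{proof}
Offer every quality $q\geq0$ at the price $\eta\,c(q)=q^\eta$. The buyer maximizes $vq-q^\eta$ and so chooses $q=Q^*(v)$, the efficient quality for the value $v/\eta$. He pays $q^{\eta}=(v/\eta)q$. The seller therefore earns $(v/\eta)q-c(q)=s(v/\eta)=\rho\,s(v)$ from every $v$. Thus $\Pi_{F,M^*}=\rho\,S_F$, and (\ref{A}) is at least $\rho$.

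For the converse, let $F_n$ be uniform on the values $v_i=i^{-1/\alpha}$, $i=1,\dots,n$, so that $s(v_i)=s(v_1)/i$. For any mechanism $M$, Lemma~\ref{lem} with $x=i$ and $y=i+1$ gives:
\begin{equation*}
\pi(v_{i+1})+(i+1)\,u(v_{i+1})-i\,u(v_i)\leq\rho\,s(v_i).
\end{equation*}
Sum over $i<n$ and add $\pi(v_1)+u(v_1)\leq s(v_1)$. The rents telescope to $n\,u(v_n)\geq0$, so:
\begin{equation*}
\sum_{i=1}^n\pi(v_i)\leq s(v_1)+\rho\sum_{i=1}^{n}s(v_i).
\end{equation*}
Dividing by $\sum_{i=1}^n s(v_i)$ yields:
\begin{equation}
\frac{\Pi_{F_n,M}}{S_{F_n}}\leq\rho+\frac{1}{1+\frac12+\dots+\frac1n}.\label{harm}
\end{equation}
The harmonic series diverges, so (\ref{B}) is at most $\rho$.
\end{proof}

The upper bound (\ref{harm}) uses only $n-1$ incentive constraints and one participation constraint. We never need to know which constraints bind, or what the best mechanism for $F_n$ is.

Under $M^*$ the marginal price of quality is $\eta\,c'(q)$, so the Lerner index is $(\eta-1)/\eta$ at every quality. The buyer also keeps a constant share of the efficient surplus:
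\begin{equation}
u^*(v)=\max_{q\geq0}\{vq-\eta\,c(q)\}=\eta\,s(v/\eta)=\eta\rho\,s(v).\label{rent}
\end{equation}

\subsection{The Pareto Distribution}

The Pareto distribution with shape $\beta$ is $P_\beta(v)=1-v^{-\beta}$ for $v\geq1$. Its truncation $P_{\beta,k}$ at $k>1$ moves all the mass above $k$ to $k$. At the critical shape $\beta=\alpha$ the efficient surplus is infinite. As in Bergemann, Heumann, and Morris (2023), statements about $P_\alpha$ therefore refer to the limit of $P_{\alpha,k}$ as $k\to\infty$.

\begin{theorem}[Worst-Case Distribution]
\label{th:2}\quad\newline
Let $c(q)=q^\eta/\eta$ with $\eta>1$, and let $k>1$. Then $S_{P_{\alpha,k}}=1/\alpha+\ln k$ and
\begin{equation}
\Pi_{P_{\alpha,k}}=\frac1\alpha+\rho\ln k=\rho\,S_{P_{\alpha,k}}+\frac{1-\rho}{\alpha}.\label{par}
\end{equation}
This profit is attained by a mechanism that supplies $Q^*(v)$ to every $v\in[1,k)$. Hence, as $k\to\infty$, the Bayes optimal qualities converge to $Q^*$ on $[1,\infty)$, and $\Pi_{P_{\alpha,k}}/S_{P_{\alpha,k}}$ converges to $\inf_F\Pi_F/S_F=\rho$.
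\end{theorem}

\begin{proof}
If $x$ is uniform on $(0,1]$, then $\min\{k,x^{-1/\alpha}\}$ has distribution $P_{\alpha,k}$. The atom at $k$ has mass $a=k^{-\alpha}$. It contributes $a\,s(k)=1/\alpha$ to the efficient surplus, and the other values contribute $\int_a^1s(x^{-1/\alpha})\,dx=\ln k$.

Sum (\ref{key}) over the cells of a partition of $[a,1]$ and let the mesh go to zero. The Riemann sums converge, since $s$, $T$ and $c\circ Q$ are monotone (footnote~\ref{fn}). We obtain:
\begin{equation*}
\int_a^1\pi(x^{-1/\alpha})\,dx+u(1)-a\,u(k)\leq\rho\ln k.
\end{equation*}
Adding $a\,\pi(k)+a\,u(k)\leq1/\alpha$ and using $u(1)\geq0$ shows that no mechanism earns more than (\ref{par}).

To attain the bound, offer the null item and each $q\leq Q^*(k)$ at the price $q^\eta+u^*(1)$. Add the efficient quality $k^{\alpha-1}>Q^*(k)$, priced so that value $k$ is indifferent between it and $Q^*(k)$, and assign it to value $k$. Lower values prefer $Q^*(k)$ to this item, so each $v\in[1,k)$ still buys $Q^*(v)$. Expected profit is:
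\begin{equation*}
\rho\ln k+a\,[s(k)-u^*(k)]+u^*(1).
\end{equation*}
This equals (\ref{par}), because $a\,u^*(k)=u^*(1)$ by (\ref{rent}).
\end{proof}

Thus knowing that the distribution is $P_{\alpha,k}$ raises the seller's profit above that of $M^*$ by only $(1-\rho)/\alpha$, however large the surplus. Because this amount does not depend on $k$, we also obtain the other limit considered by Bergemann, Heumann, and Morris (2023).

\begin{corollary}[Untruncated Pareto Distributions]
\quad\newline
As $\beta\downarrow\alpha$, the ratio $\Pi_{P_\beta}/S_{P_\beta}$ converges to $\rho$.
\end{corollary}

\begin{proof}
The minimum of independent draws from $P_\alpha$ and $P_{\beta-\alpha}$ has distribution $P_\beta$, so $P_\beta$ is a mixture of the $P_{\alpha,k}$. Averaging the bound (\ref{par}) for each fixed mechanism gives $\Pi_{P_\beta}\leq\rho\,S_{P_\beta}+(1-\rho)/\alpha$. Moreover, $\Pi_{P_\beta}\geq\rho\,S_{P_\beta}$ by Theorem~\ref{th:1}, and $S_{P_\beta}=\beta/(\alpha(\beta-\alpha))\to\infty$.
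\end{proof}

\subsection{Uniqueness}

The proofs of both theorems are now complete. We add that (\ref{A}) has no other solution. Bergemann, Heumann, and Morris (2023) do not prove this, although their 2025 paper states the procurement analogue (Proposition 2). This supplement is the only place where we differentiate the rent.

\begin{proposition}[Uniqueness]
\quad\newline
Let $c(q)=q^\eta/\eta$ with $\eta>1$. Then $M^*$ is the only mechanism that solves (\ref{A}).
\end{proposition}

\begin{proof}
Let $M$ solve (\ref{A}). Taking $F$ to be a point mass gives $\pi(v)\geq\rho\,s(v)$ for all $v>0$. Put $r(v)=u(v)/s(v)\in[0,1]$ and $z(v)=Q(v)/v^{\alpha-1}$. By (\ref{ic}), $u$ is convex with subgradient $Q$, so $r$ is locally Lipschitz and $vr'=\alpha(z-r)$ almost everywhere. Substitution gives:
\begin{equation*}
\rho\leq\frac{\pi}{s}=g(z)+(z-r),\qquad g(z)\triangleq(\alpha-1)(z-z^\eta).
\end{equation*}
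The maximum of $g$ is $\rho$, attained only at $\eta\rho$. Hence $z\geq r$, so $r$ is non-decreasing and has finite limits at $0$ and $\infty$. Since $\int dv/v$ diverges at both ends, each end is approached by a sequence along which $z-r\to0$. Each limit $L$ of $r$ therefore satisfies $g(L)\geq\rho$, that is, $L=\eta\rho$. So $r$ is constant and $u=u^*$ on $(0,\infty)$. As $u^*$ is differentiable, $M=M^*$ there. The two also agree at $v=0$, because $u$ and $Q$ are non-negative and non-decreasing.
\end{proof}

\section{Conclusion}

With iso-elastic cost, both halves of the constant mark-up theorem rest on the identity $s(v/\eta)=\rho\,s(v)$. The mark-up lets the seller collect the efficient surplus of a buyer whose value is $v/\eta$. Along the values $i^{-1/\alpha}$, incentive compatibility prevents her from collecting more than this in total, up to the surplus of a single buyer. The harmonic series makes that buyer negligible.

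\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}

\item \textsc{Bergemann, D., T. Heumann, and S. Morris} (2023): ``The Optimality of Constant Mark-Up Pricing,'' arXiv:2301.13827.

\item \textsc{Bergemann, D., T. Heumann, and S. Morris} (2025): ``Procurement without Priors: A Simple Mechanism and its Notable Performance,'' arXiv:2512.09129.

\item \textsc{Bulow, J., and J. Roberts} (1989): ``The Simple Economics of Optimal Auctions,'' \emph{Journal of Political Economy}, 97, 1060--1090.

\item \textsc{Hardy, G. H., J. E. Littlewood, and G. P\'olya} (1952): \emph{Inequalities}, 2nd ed., Cambridge University Press.

\item \textsc{Hartline, J., and T. Roughgarden} (2014): ``Optimal Platform Design,'' working paper.

\item \textsc{Huang, Z., and A. Kim} (2015): ``Welfare Maximization with Production Costs: A Primal Dual Approach,'' \emph{Proceedings of the ACM-SIAM Symposium on Discrete Algorithms}; arXiv:1411.4384.

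\item \textsc{Maskin, E., and J. Riley} (1984): ``Monopoly with Incomplete Information,'' \emph{RAND Journal of Economics}, 15, 171--196.

\item \textsc{Mussa, M., and S. Rosen} (1978): ``Monopoly and Product Quality,'' \emph{Journal of Economic Theory}, 18, 301--317.

\item \textsc{Myerson, R.} (1981): ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6, 58--73.

\item \textsc{Neeman, Z.} (2003): ``The Effectiveness of English Auctions,'' \emph{Games and Economic Behavior}, 43, 214--238.

\end{list}

\end{document}
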